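# An elementary proof of uniform in bandwidth consistency of kernel regression estimators at a fixed point

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dony and Einmahl showed that kernel regression type estimators at a fixed point obey an iterated logarithm bound uniformly in the bandwidth and over a VC-type class of functions. We give a short proof of their theorem from first principles, under the same moment conditions and for the same ranges of bandwidths. Their moment inequality and the two Banach space concentration inequalities in their argument are replaced by one direct estimate of a Laplace transform.

*Keywords and phrases:* kernel estimation, regression, uniform in bandwidth, empirical processes, chaining.

*AMS subject classifications:* 62G08, 60F15.

## 1. Introduction

Let $Z=(X,Y)$ and $Z_i=(X_i,Y_i)$, $i\ge1$, be i.i.d. in $\mathbb R^d\times\mathbb R$, where $X$ has a density $f_X$, and fix a point $t\in\mathbb R^d$. Given a kernel $K$, a bandwidth $h>0$ and a function $\varphi$ from a class $\mathcal F$, put

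$$\hat\varphi_{n,h}(t)=\frac1{nh^d}\sum_{i=1}^n\varphi(Y_i)K\Big(\frac{t-X_i}{h}\Big).$$

The case $\varphi\equiv1$ is the kernel density estimator. Dividing $\hat\varphi_{n,h}(t)$ by it gives the Nadaraya–Watson estimator of $\mathbb E[\varphi(Y)|X=t]$.

Along a deterministic bandwidth sequence, the random part of the error has order $\sqrt{\log\log n/(nh^d)}$. For densities this goes back to Hall [9] and to Deheuvels and Mason [1], and for regression we refer to Einmahl and Mason [5, 6]. A bandwidth chosen from the data calls for a bound valid for all $h$ at once. Einmahl and Mason [7] found such bounds over compact sets of points $t$, at the price of a larger logarithmic factor. Dony and Einmahl [2] then showed that at a single point, uniformity in $h$ costs nothing in the rate.

Their proof, the only one of the full statement known to us, has two stages. First they bound the expected supremum of a localized empirical process, using a binomial representation of the sample, the Hoffmann-Jørgensen inequality and an entropy bound. Then they control deviations from this expectation. Under a $p$-th moment condition this is done with the Fuk–Nagaev inequality of Einmahl and Li [4], which rests on the Klein–Rio version [10] of Talagrand's inequality. Under an exponential moment condition it is done with an inequality of Yurinskii [17].

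One can shorten the first stage by quoting Theorem 2.14.1 of [16], but the second stage remains. Portier [15] recently obtained bounds for density estimators, uniform in location and bandwidth, without any concentration inequality. His method concerns bounded classes and gives $\log n$ where $\log\log n$ is needed here.

The aim of this note is to remove the second stage. We apply symmetrization and chaining to the Laplace transform of the supremum, which is no harder than applying them to its mean. The outcome is a Chernoff bound of the same form as for a sum of real random variables, and it is sharp enough for both moment conditions. Apart from the inequalities of Markov, Jensen, Hölder and Doob and the Borel–Cantelli lemma, everything we use is proved below.

The individual devices are classical. Chaining is due to Dudley [3], and its conditional use after symmetrization follows Pollard [14]. Panchenko [12] also reaches deviation inequalities through symmetrization, but relies on Talagrand's convex distance inequality. Splitting a Rademacher sum into an $\ell_1$ part and an $\ell_2$ part is familiar from Montgomery-Smith [11]. The truncation in Section 4.1 follows Fuk and Nagaev [8], and the dyadic blocking in $n$ and $h$ is that of [2, 7]. Our contribution is the way these are combined.

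## 2. Main result

We begin with the definitions. Let $\mathcal G$ be a class of measurable real functions on a measurable space $\mathcal X$. An *envelope* is a measurable $G:\mathcal X\to[0,\infty]$ with $|g|\le G$ for all $g\in\mathcal G$. The class is *pointwise measurable* if each of its members is a pointwise limit of a sequence from one fixed countable subclass.

Write $\|\cdot\|_Q$ for the $L_2(Q)$ norm. The class is of *VC type* for $G$, with constants $A,\nu\ge1$, if for every $0<u<1$ and every probability measure $Q$ with $\|G\|_Q<\infty$,

$$\mathcal G\text{ can be covered by at most }Au^{-\nu}\text{ closed }L_2(Q)\text{ balls of radius }u\|G\|_Q. \tag{2.1}$$

We take the centers in $\mathcal G$, which changes $A$ by at most a factor $2^\nu$. By homogeneity, (2.1) extends to all finite measures $Q$ with $\|G\|_Q<\infty$.

The assumptions are those of [2].

**(F)** The class $\mathcal F$ of functions $\varphi:\mathbb R\to\mathbb R$ is pointwise measurable and of VC type for an envelope $F$.

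**(K)** The measurable function $K$ vanishes outside $[-1/2,1/2]^d$, has integral one and satisfies $\kappa:=\sup|K|<\infty$. The class $\mathcal K=\{x\mapsto K((t-x)/h):h>0\}$ is pointwise measurable and of VC type for the envelope $\kappa$.

**Proposition 2.1** (Dony and Einmahl [2]). *Assume (F) and (K). Let $J=t+[-\epsilon,\epsilon]^d$ with $0<\epsilon<1$, let $f_X$ be bounded on $J$, and fix $c>0$ and $0<b_0<2\epsilon$. Suppose that one of the following holds:*

*(F.a) $\ \sup_{x\in J}\mathbb E[F^p(Y)|X=x]<\infty$ for some $p>2$, and $a_n^d=cn^{-1}(\log n)^{2/(p-2)}$;*

*(F.b) $\ \sup_{x\in J}\mathbb E[e^{sF(Y)}|X=x]<\infty$ for some $s>0$, and $a_n^d=cn^{-1}\log\log n$.*

*Then, with probability one,*

$$\limsup_{n\to\infty}\ \sup_{a_n\le h\le b_0}\ \sup_{\varphi\in\mathcal F}\ \frac{\sqrt{nh^d}\,|\hat\varphi_{n,h}(t)-\mathbb E\hat\varphi_{n,h}(t)|}{\sqrt{\log\log n}}<\infty. \tag{2.2}$$

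Together with deterministic estimates of the bias, (2.2) gives uniform in bandwidth consistency of the density and Nadaraya–Watson estimators; see Corollaries 2.1 and 2.2 of [2].

An elementary proof is possible because $t$ is fixed. All kernels of bandwidth at most $h$ are supported in one cube of volume $h^d$, so the envelope restricted to that cube already has second moment $O(h^d)$. An inequality involving only the envelope therefore loses nothing in the rate. Dony and Einmahl exploit this under (F.b), and we use it in both cases. Section 3 establishes such an inequality, and Section 4 deduces the proposition.

## 3. Exponential moment inequalities

In this section $\mathcal G$ is a pointwise measurable class on an arbitrary measurable space $\mathcal X$, of VC type for $G$ with constants $A,\nu$. We write $\|\Phi(g)\|_{\mathcal G}=\sup_{g\in\mathcal G}|\Phi(g)|$ and set

$$B=2A^2\,16^{\nu},\qquad \psi(w)=\min(w,w^2)\quad(w\ge0).$$

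Let $\xi_1,\xi_2,\dots$ be independent symmetric random signs, independent of all other variables.

**Lemma 3.1.** *For $\theta>0$ and any points $z_1,\dots,z_n$ at which $G$ is finite,*

$$\mathbb E\exp\Big(\theta\Big\|\sum_{i=1}^n\xi_ig(z_i)\Big\|_{\mathcal G}\Big)\le B\prod_{i=1}^n e^{5\psi(\theta G(z_i))}.$$

*Proof.* By rescaling $\mathcal G$ and $G$ we may take $\theta=1$. A point with $G(z_i)>1$ adds at most $G(z_i)=\psi(G(z_i))$ to the supremum, so we may delete all such points. Then $\sum_i\psi(G(z_i))=\sum_iG^2(z_i)=:R^2$.

Let $V=\{(g(z_1),\dots,g(z_n)):g\in\mathcal G\}$, with the Euclidean norm $|\cdot|$. Apply (2.1) to $Q=\sum_i\delta_{z_i}$. For each $l\ge1$ this gives a map $\pi_l:V\to V$ taking at most $A2^{l\nu}$ values, with $|v-\pi_lv|\le2^{-l}R$. The same bounds hold for $l=0$ if we put $\pi_0v=0$. Hence

$$U_l=\{2^l(\pi_lv-\pi_{l-1}v):v\in V\},\qquad l\ge1,$$

consists of at most $A^24^{l\nu}$ vectors, each of length at most $3R$. Put $M_l=\max_{u\in U_l}|\sum_i\xi_iu_i|$. Since $\cosh y\le e^{y^2/2}$,

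$$\mathbb Ee^{M_l}\le2\sum_{u\in U_l}\prod_i\cosh u_i\le2A^24^{l\nu}e^{9R^2/2}.$$

The expansion $v=\sum_{l\ge1}(\pi_lv-\pi_{l-1}v)$ shows that the supremum in the lemma is at most $\sum_{l\ge1}2^{-l}M_l$. As $\sum_{l\ge1}2^{-l}=1$ and $\sum_{l\ge1}l2^{-l}=2$, Hölder's inequality and monotone convergence give

$$\mathbb E\exp\Big(\sum_{l\ge1}2^{-l}M_l\Big)\le\prod_{l\ge1}\big(\mathbb Ee^{M_l}\big)^{2^{-l}}\le Be^{9R^2/2}\le Be^{5R^2}.\qquad\square$$

The bound is a product over the points, so it can be integrated one observation at a time. Because $\psi$ grows only linearly, this needs no more than an exponential moment. For i.i.d. $\mathcal X$-valued variables $Z,Z_1,Z_2,\dots$ write

$$S_n(g)=\sum_{i=1}^n\big(g(Z_i)-\mathbb Eg(Z)\big).$$

**Theorem 3.2.** *Let $D\subset\mathcal X$ be measurable, let $\lambda>0$, and suppose that*

$$\sigma^2:=\mathbb E\big[G^2(Z)e^{\lambda G(Z)}\mathbf 1_D(Z)\big]<\infty.$$

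*Then for all $N\ge1$ and $x>0$,*

$$\mathbb P\Big\{\max_{n\le N}\|S_n(g\mathbf 1_D)\|_{\mathcal G}\ge10x\Big\}\le B\exp\big(N\lambda^2\sigma^2-\lambda x\big).$$

*Proof.* Write $g_D=g\mathbf 1_D$ and $W=G(Z)\mathbf 1_D(Z)$, with $\infty\cdot0=0$. Since $W$ is integrable, dominated convergence allows us to take all suprema over a countable subclass.

Let $(Z_i')$ be an independent copy of $(Z_i)$. Jensen's inequality and the symmetry between $Z_i$ and $Z_i'$ give the first inequality below. The second follows from $e^{a+b}\le(e^{2a}+e^{2b})/2$. The third is Lemma 3.1, applied conditionally on the sample to those $Z_i$ that lie in $D$.

$$\begin{aligned}
\mathbb E\exp\Big(\frac\lambda{10}\|S_N(g_D)\|_{\mathcal G}\Big)
&\le\mathbb E\exp\Big(\frac\lambda{10}\Big\|\sum_{i=1}^N\xi_i\big(g_D(Z_i)-g_D(Z_i')\big)\Big\|_{\mathcal G}\Big)\\
&\le\mathbb E\exp\Big(\frac\lambda5\Big\|\sum_{i=1}^N\xi_ig_D(Z_i)\Big\|_{\mathcal G}\Big)\\
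&\le B\big(\mathbb Ee^{5\psi(\lambda W/5)}\big)^N.
\end{aligned}$$

The exponent $y=5\psi(\lambda W/5)$ is at most $\lambda^2W^2$ and also at most $\lambda W$. Thus $e^y\le1+ye^y\le1+\lambda^2W^2e^{\lambda W}$, and

$$\mathbb E\exp\Big(\frac\lambda{10}\|S_N(g_D)\|_{\mathcal G}\Big)\le B(1+\lambda^2\sigma^2)^N\le Be^{N\lambda^2\sigma^2}.$$

Finally, $\|S_n(g_D)\|_{\mathcal G}$ is a countable supremum of absolute values of martingales. Hence $\exp(\lambda\|S_n(g_D)\|_{\mathcal G}/10)$ is a submartingale, and Doob's maximal inequality gives the assertion. $\square$

We do not claim that Theorem 3.2 is new as a statement. Up to constants, it can also be assembled from Theorem 2.14.1 of [16] and the martingale concentration bound of Pinelis and Sakhanenko [13]. The proof above makes both unnecessary.

It remains to check that the theorem applies to the class

$$\mathcal G=\Big\{g_{\varphi,h}:(x,y)\mapsto\varphi(y)K\Big(\frac{t-x}h\Big)\ :\ \varphi\in\mathcal F,\ h>0\Big\},\qquad G(x,y)=\kappa F(y). \tag{3.1}$$

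Pointwise measurability is inherited from $\mathcal F$ and $\mathcal K$. The VC-type property of products is standard and is seen as follows. Given $Q$ with $\|G\|_Q<\infty$, let $Q_1$ be the $y$-marginal of $Q$, and let $Q_2$ be the $x$-marginal of the finite measure $F^2(y)\,Q(dx,dy)$. For $\varphi,\varphi'\in\mathcal F$ and $\chi,\chi'\in\mathcal K$,

$$\|\varphi\chi-\varphi'\chi'\|_Q\le\kappa\|\varphi-\varphi'\|_{Q_1}+\|\chi-\chi'\|_{Q_2},$$

while $\kappa\|F\|_{Q_1}=\|\kappa\|_{Q_2}=\|G\|_Q$. Take the coverings (2.1) of $\mathcal F$ in $L_2(Q_1)$ and of $\mathcal K$ in $L_2(Q_2)$, both at level $u/2$. The products of their centers give a covering of $\mathcal G$ at level $u$, so $\mathcal G$ is of VC type.

## 4. Proof of Proposition 2.1

The condition $\int K=1$ will play no role, so we divide $K$ by $\kappa$ and assume $\kappa=1$. We use the class (3.1), whose envelope is now $F$, viewed as a function of $(x,y)$. The letter $C$ denotes finite constants that may change from line to line but do not depend on the indices $k,j$ or the parameter $\rho$ below.

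For $k\ge3$ and $j\ge0$ define

$$h_j=2^{-j/d}b_0,\qquad D_j=\big(t+[-h_j/2,h_j/2]^d\big)\times\mathbb R,$$

$$m=m_{k,j}=2^kh_j^d,\qquad r=r_{k,j}=\sqrt{m\log k},\qquad T_{k,j}=\max_{n\le2^k}\|S_n(g\mathbf 1_{D_j})\|_{\mathcal G}.$$

Let $\ell_k=k^{2/(p-2)}$ under (F.a) and $\ell_k=\log k$ under (F.b). Choose $c_0>0$ such that $na_n^d\ge c_0\ell_k$ whenever $k\ge3$ and $2^{k-1}<n\le2^k$. Call $(k,j)$ *admissible* if $m_{k,j}\ge c_0\ell_k$. Since $m_{k,j}=2^{k-j}b_0^d$ and $\ell_k\ge1$, each $k$ has at most $Ck$ admissible values of $j$. All sums over $(k,j)$ below run over admissible pairs.

It is enough to find a constant $\rho$ for which

$$\sum_{k,j}\mathbb P\{T_{k,j}>\rho r_{k,j}\}<\infty. \tag{4.1}$$

Indeed, let $2^{k-1}<n\le2^k$ and $a_n\le h\le b_0$, and choose $j$ with $h_{j+1}<h\le h_j$. Then $nh^d\le m_{k,j}\le4nh^d$, so $(k,j)$ is admissible. Moreover, $g_{\varphi,h}$ vanishes outside $D_j$. By (4.1) and the Borel–Cantelli lemma, almost surely for all large $n$, all such $h$ and all $\varphi\in\mathcal F$,

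$$nh^d|\hat\varphi_{n,h}(t)-\mathbb E\hat\varphi_{n,h}(t)|=|S_n(g_{\varphi,h})|\le T_{k,j}\le2\rho\sqrt{nh^d\log k}.$$

This implies (2.2), because $\log k/\log\log n\to1$.

For measurable $H\ge0$ put $\mu(H)=\sup_{x\in J}\mathbb E[H(Y)|X=x]$. The cube defining $D_j$ has volume $h_j^d$ and lies in $J$, where $f_X$ is bounded. Conditioning on $X$ therefore gives

$$2^k\,\mathbb E\big[H(Y)\mathbf 1_{D_j}(Z)\big]\le Cm\,\mu(H). \tag{4.2}$$

In each of the two cases we shall choose a constant $\delta>0$ and truncation levels $\tau=\tau_{k,j}\in(0,\infty]$ such that, for all admissible pairs,

$$\mu\big(F^2e^{\lambda F}\mathbf 1_{\{F\le\tau\}}\big)\le C,\qquad\text{where }\lambda=\delta\sqrt{(\log k)/m}. \tag{4.3}$$

Suppose this has been done, and define $T'_{k,j}$ like $T_{k,j}$, with $D=D_j\cap\{F\le\tau\}$ in place of $D_j$. Apply Theorem 3.2 with $N=2^k$ and $x=\rho r/10$. By (4.2) and (4.3) we have $N\lambda^2\sigma^2\le Cm\lambda^2\le C\log k$, while $\lambda r=\delta\log k$. Hence, for $\rho$ large enough,

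$$\sum_{k,j}\mathbb P\{T'_{k,j}>\rho r_{k,j}\}\le\sum_{k\ge3}Ck\cdot k^{C-\rho\delta/10}<\infty. \tag{4.4}$$

We are left with verifying (4.3) and passing from $T'_{k,j}$ to $T_{k,j}$.

### 4.1. Proof under condition (F.a)

Here $\mu(F^p)$ and $\mu(F^2)$ are finite, and admissibility implies

$$m^{1-p/2}\le C/k. \tag{4.5}$$

Take $\tau=r$ and $\delta=1/2$, so that $e^{\lambda r}=\sqrt k$. Separating the cases $\lambda F\le1$ and $\lambda F>1$, we get

$$F^2e^{\lambda F}\mathbf 1_{\{F\le r\}}\le eF^2+\lambda^{p-2}\sqrt k\,F^p.$$

By (4.5), $\lambda^{p-2}\sqrt k\le C(\log k)^{p/2-1}/\sqrt k\le C$. This proves (4.3).

Let $E_{k,j}$ be the event that some $Z_i$ with $i\le2^k$ lies in $D_j\cap\{F>r\}$. By Markov's inequality and (4.2),

$$\mathbb P(E_{k,j})\le Cmr^{-p}=Cm^{1-p/2}(\log k)^{-p/2}.$$

For fixed $k$, the numbers $m_{k,j}^{1-p/2}$ form a geometric progression with ratio $2^{p/2-1}>1$. By (4.5), their sum over admissible $j$ is at most $C/k$. Since $p>2$,

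$$\sum_{k,j}\mathbb P(E_{k,j})\le C\sum_{k\ge3}\frac1{k(\log k)^{p/2}}<\infty. \tag{4.6}$$

Outside $E_{k,j}$, truncation affects only the centering of the sums. Using $F\mathbf 1_{\{F>r\}}\le F^2/r$, then (4.2) and $m\le r^2$, we obtain there

$$T_{k,j}\le T'_{k,j}+\frac{2^k}{r}\,\mathbb E\big[F^2(Y)\mathbf 1_{D_j}(Z)\big]\le T'_{k,j}+Cr.$$

Thus (4.4) and (4.6) yield (4.1), with $\rho+C$ in place of $\rho$. $\square$

### 4.2. Proof under condition (F.b)

Take $\tau=\infty$, so that $T'_{k,j}=T_{k,j}$, and take $\delta=s\sqrt{c_0}/2$. For admissible pairs $m\ge c_0\log k$, whence $\lambda\le s/2$ and

$$F^2e^{\lambda F}\le F^2e^{sF/2}\le8s^{-2}e^{sF}.$$

So (4.3) follows from (F.b), and (4.4) is exactly (4.1). $\square$
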